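# Certified Approximate Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ślęzak proved that the entropy gap of a directed acyclic graph bounds the error of every independence statement encoded by that graph. We replace the gap by a polynomially computable bound which is never larger. On every decomposable network with $k\ge2$ cliques, the gap can overestimate the largest error $k-1$ times. Our bound does so $O(\ell/\log k+\log k)$ times, where $\ell$ is the number of leaves of a junction tree. We show that this order is optimal for criteria based on polynomially many entropies, and that on arbitrary graphs all such criteria lose a linear factor.

## 1 Introduction

A Bayesian network is a directed acyclic graph (DAG) from which conditional independence statements are read by d-separation ([15]). In data such statements hold only approximately, and there may be exponentially many of them. One therefore needs a tractable condition which guarantees that all their errors are small.

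The main theorem of Ślęzak [16] provides one: no error exceeds the gap between the entropy of the network and the entropy of the data. Kenig ([9]) proves the same inequality in the framework of approximate implication and gives examples where it is an equality. Converse estimates are known for junction trees ([2,10]), with factors linear in the size of the network. Thus a graph may fail the condition although all its statements are far more accurate than required. We know of no earlier criterion which avoids the linear factor, even for Markov chains.

We derive the conclusion of [16] from a weaker hypothesis, which can still be checked in polynomial time. For Markov chains of any order, the factor by which the hypothesis falls short of being necessary drops from $k-1$ to $O(\log k)$. For every decomposable network it drops to $O(k/\log k)$. We also prove matching lower bounds.

Sections 2 and 3 recall entropy and approximate networks. In Section 4 we find the exact loss of the known criterion on decomposable networks and reduce general DAGs to decomposable blocks. Sections 5 and 6 develop two tools: an entropy inequality whose constant does not depend on the number of attributes, and a search procedure on rooted trees. The main results are stated in Section 7 and proved in Sections 8 and 9. Section 10 sums up.

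## 2 Entropy in Data

Let $\mathbf A=(U,A)$ be an information system with $n=|A|$ attributes. A decision, if present, is counted among them. Drawing $u\in U$ uniformly makes each $B\subseteq A$ a random variable, with entropy $H(B)$. We write $XY$ for $X\cup Y$ and put
$$H(X/Y)=H(XY)-H(Y),\qquad I(X;Z/Y)=H(X/Y)-H(X/YZ).$$
The sets may overlap. Entropy is monotone and submodular, and the chain rule gives
$$I(X;Z/Y)\le I(X';Z'/Y')\quad\text{if } X\subseteq X',\ Z\subseteq Z',\ Y'\subseteq Y\subseteq X'Y'Z'. \tag{1}$$
These properties, and all inequalities derived from them below, persist when every entropy is conditioned on a fixed set.

In algorithms, evaluating an entropy, performing an arithmetic operation and making a comparison each count as one step.

## 3 Approximate Bayesian Networks

Let $\mathcal D$ be a DAG on $A$, with parent sets $\pi(a)$. The *family* of $a$ is $\{a\}\cup\pi(a)$. Call a triple $(X,Y,Z)$ of disjoint sets a *split* if the family of every element of $XYZ$ is contained in $XY$ or in $YZ$. By the moralization criterion ([12]), $Y$ d-separates $X$ from $Z$ iff there is a split $(X',Y,Z')$ with $X\subseteq X'$ and $Z\subseteq Z'$.

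**Definition 1.** The *error* and the *entropy gap* of $\mathcal D$ are
$$\tau=\max\{I(X;Z/Y): Y\text{ d-separates }X\text{ from }Z\},\qquad \kappa=\sum_{a\in A}H(a/\pi(a))-H(A).$$
Let $\varepsilon\in[0,1)$. Following [16], $\mathcal D$ is an *$(H,\varepsilon)$-approximate Bayesian network* iff $\tau\le-\log_2(1-\varepsilon)$. It is *$(H,\varepsilon)$-approximately consistent* iff $\kappa\le-\log_2(1-\varepsilon)$.

By (1), the maximum defining $\tau$ is attained at a split. The result to be improved reads as follows.

**Theorem 1.** *([16, Theorem 3]; cf. [9]) For every $\mathbf A$ and $\mathcal D$ we have $\tau\le\kappa$.*

**Definition 2.** A *criterion* is a deterministic procedure which, given $\mathcal D$, asks for entropies $H(B)$, possibly adaptively, and always returns a number not smaller than $\tau$. Its *loss* on $\mathcal D$ is the least $\Lambda\le\infty$ such that this number is at most $\Lambda\tau$ for all information systems on $A$.

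Theorem 1 says that computing $\kappa$ is a criterion. Its loss is at most $n-1$, since in a topological ordering $\kappa=\sum_{i\ge2}I(a_i;a_1\dots a_{i-1}/\pi(a_i))$.

## 4 Decomposable Networks

A DAG is *decomposable* if any two parents of a common child are adjacent. We recall the standard facts ([11,17]). In such a DAG, d-separation is separation in the underlying undirected graph. The maximal cliques $K_v$ of that graph can be indexed by the nodes of a *junction tree* $T$, so that the nodes containing any given attribute form a subtree. With $S_e=K_v\cap K_w$ for an edge $e=vw$, we have
$$\kappa=\sum_vH(K_v)-\sum_eH(S_e)-H(A). \tag{2}$$

For a set $R$ of nodes, let $R^c$ be its complement, let $K(R)=\bigcup_{v\in R}K_v$, and let $\partial R$ be the set of edges between $R$ and $R^c$. For a set $M$ of edges, let $S(M)=\bigcup_{e\in M}S_e$. Then $K(R)\cap K(R^c)=S(\partial R)$.

**Definition 3.** The components of $T$ after deleting the edges of $M$ are called *$M$-windows*. We put
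$$f_M(R)=I\big(K(R);K(R^c)\,/\,S(M\cup\partial R)\big),$$
and denote by $\gamma_M$ the maximum of $f_M$ over unions of $M$-windows.

**Proposition 1.** *Let $\mathcal D$ be decomposable.*

1. *$\tau=\max_Rf_\emptyset(R)$.*
2. *$f_M(R)$ does not increase when $M$ grows. In particular $\gamma_M\le\tau$.*
3. *On unions of $M$-windows, $f_M$ is nonnegative, symmetric and submodular, and $f_M(R\triangle R')\le f_M(R)+f_M(R')$.*

*Proof.* The set $S(\partial R)$ separates the rest of $K(R)$ from the rest of $K(R^c)$, so $f_\emptyset(R)\le\tau$. Conversely, let $Y$ separate $X$ from $Z$. Let $R$ index the cliques containing a vertex reachable from $X$ by a path avoiding $Y$. Then $X\subseteq K(R)$, $Z\subseteq K(R^c)$ and $S(\partial R)\subseteq Y$. Now (1) gives part 1. Part 2 also follows from (1).

The sets $K(W)\setminus S(M)$ are disjoint for distinct windows $W$. On unions of windows, $f_M$ is therefore the conditional mutual information across a bipartition of disjoint groups, which is symmetric and submodular (cf. [14]). Hence
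$$f_M(R\triangle R')\le f_M(R\setminus R')+f_M(R'\setminus R)=f_M(R\cap R'^c)+f_M(R\cup R'^c)\le f_M(R)+f_M(R').\qquad\square$$

**Proposition 2.** *On every decomposable DAG with $k\ge2$ maximal cliques, the loss of $\kappa$ is exactly $k-1$.*

*Proof.* The upper bound is known: by [10, Theorem 5.1], $\kappa$ is at most the sum of the $k-1$ values of $f_\emptyset$ obtained by cutting one edge of $T$.

For the lower bound we share a secret bit additively within each clique (cf. [1]). Choose bits $b_{v,a}$, for $a\in K_v$, uniformly subject to all $k$ parities $\bigoplus_{a\in K_v}b_{v,a}$ being equal. Attribute $a$ lists its bits. If $B$ contains $m(B)$ maximal cliques, then
$$H(B)=\sum_v|B\cap K_v|-m(B)+\min\{m(B),1\}.$$
By (2), $\kappa=k-1$. Since $m(K(R))+m(K(R^c))=k+m(S(\partial R))$, only the last term of $H$ contributes to $f_\emptyset(R)$, and it contributes at most $1$. So $\tau\le1$. $\square$

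The next notion lets us use junction trees inside any DAG.

**Definition 4.** A *block decomposition* of $\mathcal D$ is a partition $B_1,\dots,B_q$ of $A$ such that, for each $j$:

- the induced DAG $\mathcal D_j$ on $B_j$ is decomposable;
- all elements of $B_j$ have the same set $P_j$ of parents outside $B_j$, and $P_j\subseteq B_1\dots B_{j-1}$.

We put $\delta_j=I(B_j;B_1\dots B_{j-1}/P_j)$. By $\tau_j$ and $\kappa_j$ we denote the error and the gap of $\mathcal D_j$ for the entropy $H(\cdot/P_j)$.

Singletons in a topological order always form a block decomposition. A decomposable DAG needs only one block.

**Proposition 3.** *We have $\kappa=\sum_j(\delta_j+\kappa_j)$ and*
$$\max_j\max\{\delta_j,\tau_j\}\le\tau\le\sum_j(\delta_j+\tau_j).$$

*Proof.* The identity is the chain rule. Let $Z_0=B_1\dots B_{j-1}\setminus P_j$. Then $(B_j,P_j,Z_0)$ is a split of $\mathcal D$. So is $(X,YP_j,ZZ_0)$, for every split $(X,Y,Z)$ of $\mathcal D_j$. This proves the left inequality.

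Now fix a split $(X,Y,Z)$ of $\mathcal D$, and let $I_j$ be the value of $I(X;Z/Y)$ with all sets restricted to the first $j$ blocks. It suffices to show $I_j\le I_{j-1}+\delta_j+\tau_j$. Write $C^-=C\cap B_1\dots B_{j-1}$ and $C^+=C\cap B_j$. We may assume that $XYZ$ meets $B_j$. Then $P_j$ lies in $XY$ or in $YZ$.

If $P_j$ meets $X$, then $Z^+=\emptyset$ and $P_j\subseteq X^-Y^-$. By (1),
$$I_j\le I(X^-X^+Y^+;Z^-/Y^-)=I_{j-1}+I(X^+Y^+;Z^-/X^-Y^-)\le I_{j-1}+\delta_j.$$
The case where $P_j$ meets $Z$ is symmetric. If $P_j\subseteq Y$, put $\iota(C)=I(C^-;C^+/P_j)$. Then
$$I_j=I_{j-1}+I(X^+;Z^+/Y^+P_j)+\iota(XYZ)+\iota(Y)-\iota(XY)-\iota(YZ).$$
Here $(X^+,Y^+,Z^+)$ is a split of $\mathcal D_j$, while $\iota(XYZ)\le\delta_j$, $\iota(Y)\le\iota(XY)$ and $\iota(YZ)\ge0$. $\square$

## 5 Approximate Additivity

If groups of attributes are independent, the entropy of any set is a sum of terms, one for each group. We show that an approximate form of this holds with an error that does not grow with the number of groups. The proof averages over a random bipartition, a device familiar from submodular maximization ([3]).

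**Proposition 4.** *Let $V_1,\dots,V_p$ be disjoint, with union $V$, and write $V_P=\bigcup_{i\in P}V_i$. Suppose that $I(V_P;V_{P^c})\le\gamma$ for all $P\subseteq\{1,\dots,p\}$. Then every $B\subseteq V$ satisfies*
$$0\le H(B)-\sum_iH(B\cap V_i/V_1\dots V_{i-1})\le2\gamma. \tag{3}$$

*Proof.* The left inequality follows from the chain rule. Fix $P$. Let $C_i$ be the union of those $V_j$, $j<i$, for which $j$ is on the same side of $(P,P^c)$ as $i$. Let $C_i'$ be the union of the other $V_j$, $j<i$. We have
$$\sum_iI(B\cap V_i;C_i'/C_i)\le\sum_iI(V_i;C_i'/C_i)=H(V_P)+H(V_{P^c})-H(V)\le\gamma.$$
In other words,
$$\sum_iH(B\cap V_i/C_i)\le\sum_iH(B\cap V_i/V_1\dots V_{i-1})+\gamma. \tag{4}$$
Submodularity gives $H(BV_P)+H(BV_{P^c})\ge H(B)+H(V)$, so
$$\sum_iH(B\cap V_i/C_i')\ge H(B/V_{P^c})+H(B/V_P)\ge H(B)-\gamma. \tag{5}$$
Now choose $P$ uniformly. Moving $i$ to the other side exchanges $C_i$ and $C_i'$. Thus the left sides of (4) and (5) have the same expectation, and (3) follows. $\square$

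Let $W_1,\dots,W_p$ be the $M$-windows of a junction tree, in any fixed order. Each $W_i$ is itself a junction tree. Denote by $f^i$ its function $f_\emptyset$, with all entropies conditioned on $S(M)\cup K(W_1\cup\dots\cup W_{i-1})$.

**Proposition 5.** *For every set $R$ of nodes,*
$$-2\gamma_M\le f_M(R)-\sum_if^i(R\cap W_i)\le4\gamma_M. \tag{6}$$
*In particular, $\sum_if^i(R_i)\le3\tau$ for any choice of sets $R_i\subseteq W_i$.*

*Proof.* Apply Proposition 4 to $H(\cdot/S(M))$ and $V_i=K(W_i)\setminus S(M)$. Let $\eta(B)\in[0,2\gamma_M]$ be the difference in (3) for $B\setminus S(M)$. Note that $\eta(A)=0$. Attributes of $V_i$ occur only in the cliques and separators of $W_i$. Expanding each mutual information into four entropies, we therefore find that the middle of (6) equals
$$\eta(K(R))+\eta(K(R^c))-\eta(S(\partial R)).$$
This proves (6). For the last claim take $R=\bigcup_iR_i$ and use Proposition 1. $\square$

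## 6 Search for Dependencies

Proposition 5 allows us to treat the windows one at a time. Inside a window we need to estimate a maximum over exponentially many subtrees. The procedure below borrows the grouping technique for hereditary optimization problems ([6]) and the propagation method for max-closed constraints ([8]).

**Proposition 6.** *Let $T$ be a junction tree with $k\ge2$ nodes, $\ell$ leaves and root $v$. Let $\beta$ be the maximum of $f_\emptyset(Q)$ over connected sets $Q\ni v$. For each integer $r\ge1$, one can compute in $2^{O(r)}k^{O(1)}$ steps a number $u$ with*
$$\beta\le u\le(6\ell/r+6+2\ln\ell)\,\beta.$$

*Proof.* Replacing $r$ by $\min\{r,\ell\}$, it suffices to obtain the factor $6\ell/r+2\ln r$.

Let $R_e$ be the set of nodes below the edge $e$. A set $J$ of edges is an *antichain* if the sets $R_e$, $e\in J$, are disjoint. Then $|J|\le\ell$, and $R_J=\bigcup_{e\in J}R_e$ has $\partial R_J=J$. The connected sets containing $v$ are exactly the sets $R_J^c$. So $\beta$ is the maximum of
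$$g(J)=H(K(R_J)/S(J))-H(K(R_J)/K(R_J^c)).$$
For $e\in J$ put
$$\mu(e,J)=H\big(K(R_e)/S_e\cup K(R_{J\setminus e})\big)-H\big(K(R_e)/K(R_J^c)\big).$$
This quantity has three properties.

1. If $e\in J\cap J'$ and $R_{J'}\subseteq R_J$, then $\mu(e,J')\ge\mu(e,J)$. Indeed, the first condition shrinks and the second grows.
2. $\sum_{e\in J}\mu(e,J)\le g(J)$. The first terms sum to at most $H(K(R_J)/S(J))$, by the chain rule and $S_{e'}\subseteq K(R_{e'})$. The subtracted terms sum to at least $H(K(R_J)/K(R_J^c))$.
3. Fix an antichain $J_0$ and put $F(J)=f_{J_0}(R_J)$ for $J\subseteq J_0$. Since $S(J_0)\subseteq K(R_J^c)$,
$$F(J)-F(J\setminus e)=H\big(K(R_e)/S(J_0)\cup K(R_{J\setminus e})\big)-H\big(K(R_e)/K(R_J^c)\big)\le\mu(e,J).$$

Call $J$ *$\theta$-strong* if $\mu(e,J)>\theta$ for all $e\in J$. By property 1, subsets of a $\theta$-strong antichain are $\theta$-strong. Let $\alpha(\theta)$ be the largest size of such an antichain.

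Take $J_0$ with $g(J_0)=\beta$, and put $\Phi(\theta)=\max_{J\subseteq J_0}(F(J)-\theta|J|)$. Then $\Phi(0)\ge\beta$. By property 3, an inclusion-minimal maximizer is $\theta$-strong. Hence $\Phi(\theta)=0$ whenever $\alpha(\theta)=0$, and
$$\Phi(\theta)\le\Phi(\theta')+(\theta'-\theta)\,\alpha(\theta)\qquad\text{for }\theta\le\theta'. \tag{7}$$

Cut $T$ at the root and at all nodes with at least two children. Its edges fall into at most $2\ell$ downward paths, called *segments*. An antichain has at most one edge in each segment. Whether edges from distinct segments form an antichain depends only on those segments.

Given $\theta$ and some segments, we can decide in polynomial time whether a $\theta$-strong antichain consists of one edge from each. Start with the set $J$ of their lowest edges, and reject if it is not an antichain. While some $e\in J$ has $\mu(e,J)\le\theta$, move it one step up, rejecting if it leaves its segment. To see that this is correct, suppose that a solution $J^*$ exists. As long as no edge has passed its counterpart in $J^*$, we have $R_J\subseteq R_{J^*}$. By property 1, an edge equal to its counterpart is then not moved. So no edge ever passes its counterpart, and the procedure finds a solution.

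For $\lambda\ge0$ define the following *test*. For each $j=1,\dots,r$, divide the segments into groups of size $\lceil r^2/j\rceil$, the last possibly smaller. Run the above procedure with $\theta=\lambda/j$ on every $j$-element subset of every group. A group has at most $(2\mathrm e\,r^2/j^2)^j=2^{O(r)}$ such subsets.

If the test finds an antichain, then $\beta>\lambda$ by property 2. If it finds none, then
$$\alpha(\lambda/j)\le(j-1)(2\ell j/r^2+1)\qquad\text{for } j=1,\dots,r.$$
In that case $\Phi(\lambda)=0$, and (7), applied along $0,\lambda/r,\dots,\lambda/2,\lambda$, yields
$$\beta\le\frac{\ell\lambda}{r}+\lambda\sum_{j=2}^r\Big(\frac{2\ell}{r^2}+\frac1j\Big)\le\lambda\Big(\frac{3\ell}{r}+\ln r\Big). \tag{8}$$

Let $\lambda_1=\max_eg(\{e\})\le\beta$. Run the test for $\lambda=\lambda_1,2\lambda_1,4\lambda_1,\dots$ until it finds nothing. This happens at the latest when $\lambda\ge r\lambda_1$, because $\mu(e,J)\le\mu(e,\{e\})\le\lambda_1$. The final $\lambda$ is at most $2\beta$. Return the right side of (8). $\square$

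## 7 Certified Bayesian Networks

Consider a DAG with a block decomposition and a junction tree for each block. Let the $j$-th tree have $k_j$ nodes and $\ell_j$ leaves. Put $L_j=\max\{1,\lceil\log_2k_j\rceil\}$ and
$$\Lambda=\sum_j\min\Big\{k_j,\ 87\Big(\frac{\ell_j}{L_j}+L_j\Big)\Big\}.$$

**Theorem 2.** *For every $\mathbf A$ and every DAG given as above, one can compute deterministically, in $n^{O(1)}$ steps, a number $\sigma$ such that*
$$\tau\le\sigma\le\kappa\qquad\text{and}\qquad\sigma\le\Lambda\tau.$$

**Definition 5.** We call $\mathcal D$ *$(H,\varepsilon)$-certified* iff $\sigma\le-\log_2(1-\varepsilon)$.

In these terms, Theorem 2 makes three assertions:

- Every $(H,\varepsilon)$-approximately consistent DAG is $(H,\varepsilon)$-certified.
- Every $(H,\varepsilon)$-certified DAG is an $(H,\varepsilon)$-approximate Bayesian network.
- Every $(H,\varepsilon)$-approximate Bayesian network is $(H,1-(1-\varepsilon)^\Lambda)$-certified.

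The first two together contain Theorem 1. For a decomposable DAG we have $\Lambda=O(k/\log k)$, so by Proposition 2 the improvement is strict on every such DAG with sufficiently many cliques. Markov chains of any order, naive Bayes classifiers and graphs of hidden Markov models with recorded states all have paths as junction trees. For them $\Lambda=O(\log k)$. The gain is asymptotic, and we have not tried to optimize the constant.

When all blocks are singletons, $\sigma=\kappa$. The next result shows that a linear loss on some DAGs is unavoidable, and that the dependence on the number of leaves is the right one. A *directed tree* is a connected DAG in which each vertex has at most one parent. It is decomposable, with $k=n-1$.

**Theorem 3.** *Fix $c\ge1$ and a criterion which asks for at most $n^c$ entropies. For all sufficiently large $n$, with implied constants depending only on $c$:*

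1. *For each $2\le\ell\le n$, its loss is $\Omega(\ell/\log n+\log n)$ on some directed tree with $n$ vertices which has a junction tree with at most $\ell$ leaves.*
2. *Its loss is $\Omega(n)$ on some DAG with $n$ vertices.*

Theorem 3 needs no complexity assumption, but its tables are very large. For procedures which read the whole table, a somewhat weaker bound holds.

**Proposition 7.** *For every $\zeta>0$, given a table and a directed tree, it is NP-hard to approximate $\tau$ within the factor $n^{1-\zeta}$.*

*Proof.* Given a graph $\Gamma$ on $\{1,\dots,\ell\}$, take the tree with arrows $x\to c_i\to y_i$, $i\le\ell$. Put $C_j=\{x,y_j\}\cup\{c_i: i\text{ is adjacent to }j\}$. Let $U=\{1,\dots,N\}$ with $N=\ell^3$. Set $a(j)=j$ if $j\le\ell$ and $a\in C_j$, and $a(j)=0$ otherwise.

A set meeting exactly $m$ of the $C_j$ has entropy $m\log_2(\mathrm eN)/N+O(\ell^2/N^2)$. Hence $I(X;Z/Y)=(m'+o(1))\log_2(\mathrm eN)/N$, where $m'$ counts the $C_j$ which miss $Y$ and meet both $X$ and $Z$.

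In a split with $m'>0$ we may assume $x\in X$. Then $Z$ contains only vertices $y_j$ with $c_j\in Y$, so the counted indices are independent in $\Gamma$. Conversely, all indices of an independent set $J$ are counted for $X=\{x\}$, $Y=\{c_j:j\in J\}$, $Z=\{y_j:j\in J\}$. Up to scaling and an additive $o(1)$, $\tau$ is thus the independence number of $\Gamma$. That number is NP-hard to approximate within $\ell^{1-\zeta}$, for every $\zeta>0$ ([19]). $\square$

## 8 Proof of Theorem 2

*Proof.* First let $\mathcal D$ be decomposable, with a junction tree $T$ having $k\ge2$ nodes and $\ell$ leaves. Put $L=\lceil\log_2k\rceil$. We will compute $\rho$ such that
$$\tau\le\rho\le(87\ell/L+49L+36)\,\tau. \tag{9}$$

Give each node $v$ the weight $1/k+\max\{\deg v-2,0\}/\ell$. In any tree with at least two nodes, the number of leaves is $2+\sum_v\max\{\deg v-2,0\}$. So the total weight is below $2$.

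Start with $M_0=\emptyset$. In each $M_t$-window choose a *centre*, that is, a node whose removal leaves components of at most half the weight of the window. Such a node exists in every weighted tree. Let $M_{t+1}$ consist of $M_t$ and all edges at the centres. An $M_t$-window with at least two nodes has weight below $2^{1-t}$, and so has at most
$$\ell_t=2+\ell\,2^{1-t}$$
leaves. Since two nodes weigh at least $2/k$, the set $M_L$ contains all edges.

Write $\gamma_t=\gamma_{M_t}$ and $\tau^{(t)}=\max_Rf_{M_t}(R)$. Then $\tau^{(0)}=\tau$, $\tau^{(L)}=\gamma_L$ and $\gamma_0=0$. For the $i$-th $M_t$-window, let $\beta_{t,i}$ be the maximum of $f^i$ over its connected subsets containing the centre. This is $0$ for a single node. We claim that
$$\tau^{(t)}\le\tau^{(t+1)}+\sum_i\beta_{t,i}+5\gamma_t. \tag{10}$$

Fix $R$ and put $N=M_t\cup\partial R$. Let $O$ be the union of the $M_t$-windows whose centres are outside $R$, and let $R'=R\triangle O$. Then $R'$ is a union of $N$-windows and contains all centres. By Proposition 1,
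$$f_{M_t}(R)=f_N(R)\le f_N(R')+f_N(O)\le f_N(R')+\gamma_t.$$
Let $Q\subseteq R'$ be the union of the $N$-windows containing the centres. The chain rule gives
$$f_N(R')=I\big(K(Q);K(R'^c)/S(N)\big)+I\big(K(R');K(R'^c)/S(N)\cup K(Q)\big).$$
We bound the two terms separately.

1. The first is at most $f_N(Q)\le f_{M_t}(Q)$. The set $Q$ meets each $M_t$-window in a connected set containing its centre. By (6), this term is at most $\sum_i\beta_{t,i}+4\gamma_t$.
2. The separator of any edge at a centre lies in $K(Q)$, so $S(M_{t+1}\cup\partial R')\subseteq S(N)\cup K(Q)$. By (1), the second term is at most $f_{M_{t+1}}(R')\le\tau^{(t+1)}$.

This proves (10).

Apply Proposition 6 with $r=L$ to each window having at least two nodes, rooted at its centre and equipped with the conditional entropy defining $f^i$. In polynomial time this gives numbers $u_{t,i}\ge\beta_{t,i}$. For single nodes put $u_{t,i}=0$.

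Feldman ([4, Theorem 1.5]) gives a deterministic linear-time algorithm which attains at least half the maximum of any nonnegative symmetric submodular function. By Proposition 1, it yields numbers $\hat\gamma_t$ with $\hat\gamma_t\le\gamma_t\le2\hat\gamma_t$. Define
$$\rho=\sum_{t=0}^{L-1}\sum_iu_{t,i}+10\sum_{t=1}^L\hat\gamma_t.$$
Summing (10) gives $\tau\le\rho$.

In the other direction, $\hat\gamma_t\le\tau$, and $\sum_i\beta_{t,i}\le3\tau$ by Proposition 5. Therefore
$$\rho\le3\tau\sum_{t=0}^{L-1}\Big(\frac{6\ell_t}{L}+6+2\ln\ell_t\Big)+10L\tau.$$
We have $\sum_t\ell_t\le2L+4\ell$. From $\ln(2+y)\le1+\sqrt y$ we get
$$2\sum_t\ln\ell_t\le2L+10\sqrt\ell\le7L+5\ell/L.$$
So the sum over $t$ is at most $29\ell/L+13L+12$, and (9) follows.

Now let $\mathcal D$ be arbitrary. Compute $\rho_j$ as above for $\mathcal D_j$ and $H(\cdot/P_j)$, with $\rho_j=0$ if $k_j=1$. Put
$$\sigma=\sum_j\big(\delta_j+\min\{\kappa_j,\rho_j\}\big).$$
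Theorem 1, averaged over the values of $P_j$, gives $\tau_j\le\kappa_j$. Also $\tau_j\le\rho_j$. Proposition 3 then yields $\tau\le\sigma\le\kappa$.

Finally, $\delta_j\le\tau$ and $\tau_j\le\tau$. By the upper bound in Proposition 2, the $j$-th summand is at most $k_j\tau$. By (9), it is also at most $87(\ell_j/L_j+L_j)\tau$. Thus $\sigma\le\Lambda\tau$. $\square$

## 9 Proof of Theorem 3

*Proof.* We hide a set of low rank in a uniform matroid, a method from lower bounds for submodular optimization ([5,18]).

**Hidden transversals.** Let a finite set $C$ be divided into classes of size $N\ge2$, and let $s$ be a multiple of $8$. Let $\Sigma$ be empty or a transversal of the classes. For $Q\subseteq C$ put
$$\mathrm{rk}_\Sigma(Q)=\min\{s,\ |Q|,\ 7s/8+|Q\setminus\Sigma|\}.$$
Over a sufficiently large prime field $\mathbb F$, this is the rank function of vectors $\xi_\omega\in\mathbb F^s$, $\omega\in C$. The vectors indexed by $\Sigma$ are chosen generically in a subspace of dimension $7s/8$, and the others generically in $\mathbb F^s$.

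Use one field for all $\Sigma$, and measure entropy in units of $\log_2|\mathbb F|$. For uniform $x\in\mathbb F^{sm}$, viewed as an $s\times m$ matrix, write $x[\omega]=\xi_\omega^{\mathsf T}x$. The entropy of $(x[\omega])_{\omega\in Q}$ is $m\,\mathrm{rk}_\Sigma(Q)$. For $\Sigma=\emptyset$, any $s$ of these values determine $x$.

Given $Q$, fix $Q'\subseteq Q$ of size $\min\{s,|Q|\}$. If $\mathrm{rk}_\Sigma(Q)\ne\mathrm{rk}_\emptyset(Q)$, then $|Q'\cap\Sigma|\ge|Q'|-|Q\setminus\Sigma|>7s/8$. For a uniformly random transversal, this has probability at most
$$\binom{s}{s/8}N^{-7s/8}\le2^{5s/8}N^{-7s/8}\le N^{-s/4}.$$
So on any list of fewer than $N^{s/4}$ sets, some transversal gives the same ranks as $\Sigma=\emptyset$.

Each construction below defines tables $\mathbf A_\Sigma$, whose objects are the possible values of the underlying uniform vectors. The answers to $n^c$ questions will be determined by fewer than $N^{s/4}$ ranks. Run the criterion on $\mathbf A_\emptyset$. For some transversal $\Sigma$ it gets the same answers on $\mathbf A_\Sigma$, and so returns at least $\tau(\mathbf A_\Sigma)$. It remains to bound $\tau(\mathbf A_\emptyset)$ from above and $\tau(\mathbf A_\Sigma)$ from below.

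To reach exactly $n$ vertices, we append a path of constant attributes to a sink. This changes neither $\tau$ nor the number of leaves of the junction trees below.

**Chains.** Let $h$ be largest with $2^h(2^h+2)\le n$. Put $N=2^h$, and let $s$ be the least power of two with $s\ge16(c+1)$. Take a complete binary tree of depth $h$. For each of its leaves $i$, from left to right, put into the chain an attribute $a_i$, then a class of $N$ elements of $C$, then an attribute $a_i'$. Each node $v$ of the binary tree thus corresponds to an interval of the chain.

To each $v$ of depth $j$ assign an independent uniform vector $x_v$ of dimension $s2^{h-j}$. An attribute has one component for each interval containing it. For the interval of $v$, this component is $x_v$ in $a_i$ and $a_i'$, and $x_v[\omega]$ in $\omega\in C$. Entropies add over $v$. Hence $n^c$ of them are determined by at most $n^{c+1}<N^{s/4}$ ranks.

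In $\mathbf A_\Sigma$ take $Y=\Sigma$, and assign the remaining pieces of the chain alternately to $X$ and $Z$. Then $a_i$ and $a_i'$ are on opposite sides. A node of depth $j$ contributes $H(x_v/Y)\ge s2^{h-j}/8$ to $I(X;Z/Y)$. Thus $\tau(\mathbf A_\Sigma)\ge(h+1)s2^h/8$.

In $\mathbf A_\emptyset$ take any separation. If $Y$ misses the interval of $v$, then this interval cannot meet both $X$ and $Z$. If $Y$ has at least $s$ elements there, it determines $x_v$. In both cases $v$ contributes nothing. Call the other nodes *light*. A light node of depth $j$ contributes at most $s2^{h-j}$.

The topmost light nodes are incomparable, so these bounds sum to at most $s2^h$ over them. At distance $i$ below any of them there are at most $\min\{2^i,s\}$ light nodes. Therefore
$$\tau(\mathbf A_\emptyset)\le s2^h\sum_{i\ge0}\min\{1,s2^{-i}\}=s2^h(\log_2s+2).$$
The loss is $\Omega(\log n)$. This proves part 1 for $\ell\le\log_2^2n$.

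**Trees with many leaves.** From now on let $N=2$, and let $s=O(\log n)$ be the least multiple of $8$ with $2^{s/4}>3n^c$. For $\ell>\log_2^2n$, let $b$ be the largest multiple of $s$ not exceeding $\ell/5$. Take the tree $x\to c_i\to y_i$, $i=1,\dots,2b$. It has a junction tree with $2b$ leaves.

Divide $C=\{c_1,\dots,c_{2b}\}$ into pairs. Let $x$ be uniform in $\mathbb F^b$, let $c_i$ take the value $x[c_i]$, and let the $y_i$ be generic linear forms in $x$. A set containing $x$ has entropy $b$. A set consisting of $Q\subseteq C$ and $m$ of the $y_i$ has entropy $\min\{b,(b/s)\,\mathrm{rk}_\Sigma(Q)+m\}$. So one rank determines each answer.

In $\mathbf A_\Sigma$, the set $\Sigma$ separates $x$ from the $b$ children of $\Sigma$, and the error of this statement is at least $b/8$.

In $\mathbf A_\emptyset$, every nonempty split involves $x$, and its error is zero if $x\in Y$. Suppose $x\in X$. Then $Z$ contains only vertices $y_i$ with $c_i\in Y$. Either $|Z|<s$, or $Y$ determines $x$. Hence $\tau(\mathbf A_\emptyset)\le s$. The loss is $\Omega(\ell/\log n)$, which completes part 1.

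**General DAGs.** Let $b$ be the largest multiple of $s$ with $2+6s+b\le n$. Take roots $x,z$ and arrows
$$x\to c_i\to w_i\leftarrow c_i'\leftarrow z\qquad(i=1,\dots,2s).$$
Add vertices $y_1,\dots,y_b$. The parents of $y_t$ are all the $w_i$, all earlier $y$'s, and one root: $x$ for odd $t$, $z$ for even $t$. The classes of $C$ are the pairs $\{c_i,c_i'\}$.

Let $x,z$ be independent and uniform in $\mathbb F^b$. The $w_i$ are constant. The values of $c_i$, $c_i'$ and $y_t$ are $x[c_i]$, $z[c_i']$ and $\varphi_t(x+z)$, where $\varphi_1,\dots,\varphi_b$ is a generic basis of linear forms.

A set of attributes gives spaces $E,E',E''$ of forms applied to $x$, $z$ and $x+z$, respectively. Its entropy is
$$\dim E+\dim E'+\dim E''-\dim(E\cap E'\cap E'').$$
By genericity, the last dimension is $\max\{0,\dim(E\cap E')+\dim E''-b\}$. So each answer is determined by at most three ranks, those giving $\dim E$, $\dim E'$ and $\dim(E+E')$.

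In $\mathbf A_\Sigma$, let $Y$ consist of $\Sigma$, all $w_i$ and all $y_t$. It d-separates $x$ from $z$, and it determines $x+z$. For the spaces given by $Y$,
$$I(x;z/Y)=H(x/Y)=b-\dim(E+E')\ge b/8.$$

We claim that $\tau(\mathbf A_\emptyset)\le1$. The network without the $y_t$ has gap zero, so by Theorem 1 splits avoiding them have error zero. Any other split consists of that whole subnetwork and $y_1,\dots,y_m$, for some $m\ge1$. Each $y_t$ with $t<m$ shares a family with $x$ and a family with $z$. Up to exchanging $X$ and $Z$, there are three cases.

1. Both roots are in $Y$. Then $Y$ determines everything.
2. Some root is in $X$ and none is in $Z$. Then $Z$ contains only constants, elements of $C$ whose parent is in $Y$, and possibly $y_m$. So $H(Z/Y)\le1$.
3. $x\in X$ and $z\in Z$. Then no $c_i$ is in $Z$ and no $c_i'$ is in $X$. The family of $w_i$ forces $c_i$ or $c_i'$ into $Y$. Thus $Y$ contains $s$ elements of $C$ with the same parent, say $x$, and determines $x$. The set $X$ contains only functions of $x$ and possibly $y_m$. So $H(X/Y)\le1$.

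The loss is therefore at least $b/8=\Omega(n)$, which proves part 2. $\square$

## 10 Conclusions

Approximate consistency can be replaced by a weaker, polynomially checkable condition which guarantees the same accuracy of all encoded independence statements. On decomposable networks with $n$ attributes and junction trees with at most $\ell$ leaves, the best loss obtainable from polynomially many entropies is $\Theta(\ell/\log n+\log n)$. A junction tree with the fewest leaves can itself be found in polynomial time ([7]; see [13] for this parameter). On the class of all DAGs the best loss is $\Theta(n)$. We have not determined it for intermediate classes, such as polytrees with few leaves.
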